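# How to average Polsby-Popper scores: a sharp threshold for contiguous districts of equal area

Claude

*Autonomous unpublished manuscript*

The compactness of a districting plan is usually summarized by an $L^p$ average of its Polsby-Popper scores, with $p=1$, $-1/2$, or $-1$. We ask which averages reward a mapmaker for ruining a few districts to improve the rest. We work in a continuum model in which districts are contiguous, have equal areas, and need not be convex, and we let their number grow. In a rectangular state, we prove that regular hexagons are asymptotically optimal if and only if $p\le -1/4$. Equivalently, the honeycomb minimizes the average $q$-th power of perimeter, for $q>0$, exactly when $q\ge 1/2$. For contiguous cells, this strengthens Hales's honeycomb theorem, which is the case $q=1$. For the straight average, the hexagonal value $0.9068\ldots$ is asymptotically optimal if every district must score at least $1/8$. Without a floor, averages of $0.9517$ are attainable, but only by giving a positive fraction of the districts scores below $1/16$.

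## 1. Introduction

A district $D$ with area $A(D)$ and perimeter $P(D)$ has Polsby-Popper score $\mathrm{PP}(D)=4\pi A(D)/P(D)^2$. To optimize a plan $(D_1,\dots,D_k)$, one must combine $k$ scores into one number, typically the $L^p$ average

$$\mathcal M_p=\Big(\frac1k\sum_{j=1}^k \mathrm{PP}(D_j)^p\Big)^{1/p},$$

where $\mathcal M_0$ is the geometric mean. Belotti et al. (2025) give mixed-integer second-order cone programs for three choices: the straight average ($p=1$), the average Schwartzberg score ($p=-1/2$), and the average inverse score ($p=-1$). Their model for the straight average presupposes that every score is at least $1/16$, and their *Carve* heuristic by default accepts only districts that score at least $1/8$.

The three scores rank single districts identically. Do the three averages favor the same plans, and are the floors harmless? We study these questions in the setting that gives a mapmaker the least excuse for odd shapes: population is uniform and lines can be drawn anywhere. The obvious plan is then a honeycomb, whose districts score

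$$h:=\pi/\sqrt{12}=0.9068996\ldots$$

Its rival rounds the corners of the hexagons and collects the scraps in a few very long districts.

### 1.1. Our Contributions

Throughout, a *plan* divides a state $\Omega$ into $k$ contiguous districts of equal area. Section 2.3 gives the precise definitions. Our main result identifies the averages under which the honeycomb can be beaten.

**Theorem 1.** *(a) Every plan for every state satisfies*

$$\frac1k\sum_{j=1}^k \mathrm{PP}(D_j)^{-1/4}\ \ge\ h^{-1/4}-\frac{0.08}{\sqrt{k\,\mathrm{PP}(\Omega)}}.$$

*(b) Fix a rectangular state, and let $\mathrm{OPT}_p(k)$ be the supremum of $\mathcal M_p$ over its plans with $k$ districts. If $p\le-1/4$, then $\mathrm{OPT}_p(k)\to h$ as $k\to\infty$. If $p>-1/4$, then $\liminf_{k}\mathrm{OPT}_p(k)>h$.*

So the inverse and Schwartzberg objectives lie on one side of the threshold, and the straight average lies on the other. For the straight average, the floor matters.

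**Theorem 2.** *(a) If every district of a plan scores at least $1/8$, then*

$$\mathcal M_1\le h+\frac{0.283}{\sqrt{k\,\mathrm{PP}(\Omega)}}.$$

*(b) For a sequence of plans of a fixed state with $k\to\infty$, in which only $o(k)$ districts score below $1/16$, we have $\limsup \mathcal M_1<0.933$.*

*(c) For a rectangular state, $\liminf_k \mathrm{OPT}_1(k)>0.9517$.*

In our model, then, a floor of $1/16$ excludes every near-optimal plan of a rectangle for the straight average once $k$ is large. A floor of $1/8$ restores the honeycomb.

### 1.2. Outline

Section 2 reviews earlier work and fixes notation. Section 3 proves a weighted honeycomb inequality. Section 4 extends it to plans with very long districts. Section 5 constructs plans and proves both theorems. Section 6 lists open problems.

## 2. Background and Literature Review

### 2.1. Averages of the Polsby-Popper Score

Chikina et al. (2017) and Duchin (2018) aggregate inverse scores so that one poor district weighs heavily on a plan. Theorem 1 determines how heavy this penalty must be in the continuum model. The optimization literature, including Belotti et al. (2025) and the complexity study of Haunert et al. (2026), concerns how to compute compact districts on a given subdivision. It does not address the limiting optima studied here.

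### 2.2. Honeycomb Theorems

For convex cells, the optimality of hexagons follows from Euler's formula and the isoperimetric inequality for polygons (Fejes Tóth 1964). Bucur et al. (2018) extend this method to many functionals of convex cells. Sacrificed districts are not convex, so these results do not settle our question.

The closest earlier result is due to Hales (2001). He proves that the union of the boundaries of $k$ disjoint unit-area regions, connected or not, has length greater than $12^{1/4}k$. This gives $\limsup\mathcal M_p\le h$ for $p\le-1/2$. Without contiguity, that range is best possible (Section 5.2), so any improvement must use contiguity in an essential way.

Later refinements concern stability for the total perimeter (Caroccia and Maggi 2016, Caroccia et al. 2025), convex tilings of normed planes (Wang 2027), and minimax problems for Cheeger constants and eigenvalues (Bucur and Fragalà 2019, Zhang 2026). We know of no earlier sharp result for powers of perimeter below one with nonconvex cells.

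We borrow several ideas:

- Charging for sides through Euler's formula, and cancelling the area between an arc and its chord across a border, follow Hales, although the proofs of Theorems 1 and 2 do not invoke his inequality.
- Lemma 1 localizes the Wirtinger inequality behind Hurwitz's proof of the isoperimetric inequality, and its algebraic core is a form of the Neuberg–Pedoe inequality. Zhang (2026, §1.5) uses a related localization for support functions of convex bodies.
- The uncrossing step in Section 4.2 comes from graph partitioning (Svitkina and Tardos 2004).
- Hexagons with rounded corners are classical in packing problems (Fejes Tóth 1964) and are the extremal cells of Bucur and Fragalà (2019).

### 2.3. Terminology and Notation

A *region* is a planar set that is the closure of its interior and whose boundary consists of finitely many segments and circular arcs. The difference of two regions means the closure of their set difference. A region is *contiguous* if its interior is nonempty and connected. A *state* is a bounded region whose boundary is a simple closed curve. A *plan* consists of $k$ contiguous regions of equal area, with disjoint interiors and union $\Omega$. Districts may have holes.

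Except in Section 5.1, we scale so that each district has area $\pi$. Then $P(D_j)=2\pi R_j$, where $R_j=\mathrm{PP}(D_j)^{-1/2}$ is the Schwartzberg score. Also, $P(\Omega)=2\pi\sqrt{k/\mathrm{PP}(\Omega)}$.

Let $D^\delta$ be the closed $\delta$-neighborhood of a bounded contiguous region $D$. We use the inequalities of Sz.-Nagy (1959),

$$A(D^\delta)\le A(D)+\delta P(D)+\pi\delta^2,\qquad P(D^\delta)\le P(D)+2\pi\delta, \tag{1}$$

the first for all $\delta>0$ and the second for almost all $\delta>0$.

Two constants recur:

$$\lambda=1-2h+\frac{\pi^2}{9}=0.282823\ldots,\qquad b=\frac{\pi^2}{9}-h=0.189723\ldots$$

Note that $\lambda-b=1-h$. To a score $s\in[1/2,1]$ we attach the weights

$$m=s/h,\qquad w=s^2/h,\qquad L=L(s)=\lambda+(m-1)(1-s).$$

They satisfy

$$m>0.55,\qquad 0<L<0.2853,\qquad L\sqrt s\le\lambda,\qquad m-L+b=w+h-s. \tag{2}$$

Indeed, $L$ is a concave quadratic with maximum $\lambda+(1-h)^2/(4h)$, and $(m-1)(1-s)\le 0.103(1-s)\le\lambda(s^{-1/2}-1)$.

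## 3. A Weighted Honeycomb Inequality

We distribute a district's isoperimetric deficit over its borders, and then show that two districts cannot both have a small deficit on a border they share. The numerical steps require only a calculator.

### 3.1. The Deficit of a Single Border

Let $G(\alpha)=1/\alpha-\cot\alpha=\sum_{n\ge1}2\alpha/(n^2\pi^2-\alpha^2)$ for $0<\alpha<\pi$. Its power series has nonnegative coefficients and begins with $\alpha/3$. In particular, $G$ is increasing and convex. The sum also shows that $G(\alpha)\le(\alpha/3)/(1-\alpha^2/\pi^2)$.

Consider a directed path $\gamma$ of length $\ell>0$ whose endpoints are at distance $c$. Let $T$ be the signed area enclosed by $\gamma$ and its chord. For $R>0$ with $\alpha:=\ell/(2R)<\pi$, define

$$\text{(deficit)}\qquad d_R(\gamma)=\frac{R\ell}{2}-\frac{c^2}{4}\cot\alpha-T.$$

For a closed path, the middle term is omitted and we also allow $\alpha=\pi$.

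**Lemma 1.** *(i) If $\gamma$ is $\gamma_1$ followed by $\gamma_2$, then $d_R(\gamma)\ge d_R(\gamma_1)+d_R(\gamma_2)$.*

*(ii) $d_R(\gamma)\ge0$.*

*(iii) The numbers $x=c/\ell$ and $t=4T/\ell^2$ satisfy $1-x^2\ge 3t^2/4$.*

*Proof.* (i) By continuity in $R$, we may assume $\alpha<\pi$. Regard the chords of $\gamma_1,\gamma_2$ as complex numbers $u,v$, and put $\xi=\cot\alpha_1$ and $\eta=\cot\alpha_2$. Then $\xi+\eta>0$, $\cot\alpha=(\xi\eta-1)/(\xi+\eta)$, and $T=T_1+T_2+\frac12\operatorname{Im}(\bar uv)$. Expanding gives

$$d_R(\gamma)-d_R(\gamma_1)-d_R(\gamma_2)=\frac{|(\xi+i)u-(\eta-i)v|^2}{4(\xi+\eta)}\ge 0.$$

(ii) If $\alpha\le\pi/2$, then $d_R(\gamma)\ge \ell^2G(\alpha)/4-|T|\ge-\ell^2/2$. Cutting any path into $n$ equal pieces, with $n\geq 2$, and using (i) gives $d_R(\gamma)\ge-\ell^2/(2n)$. Let $n\to\infty$.

(iii) The case $x=1$ is trivial. Otherwise, apply (ii) to $\gamma$ and its reverse, choosing $R$ so that $\alpha=\sqrt{3(1-x^2)}$. This gives

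$$|t|\le \frac1\alpha-x^2\cot\alpha=\frac\alpha3+\Big(1-\frac{\alpha^2}{3}\Big)G(\alpha)\le\frac{2\alpha}{3}.\qquad\square$$

### 3.2. A Border Shared by Two Districts

**Lemma 2.** *For $i=1,2$, let $s_i\in[1/2,1]$ have weights $m_i,w_i,L_i$, and put $R_i=s_i^{-1/2}$. Suppose that the deficit $d_1$ of a path for $R_1$ and the deficit $d_2$ of its reverse for $R_2$ are defined. Then, with $\alpha_i=\ell/(2R_i)$,*

$$w_1d_1+w_2d_2\ \ge\ L_1\alpha_1+L_2\alpha_2-\frac{\pi b}{3}. \tag{3}$$

*Proof.* Assume $s_1\ge s_2$. Put $y=\ell/2$, so that $\alpha_i=y\sqrt{s_i}$ and $w_iy^2=m_i\alpha_i^2$. We have

$$d_1=y^2\big(1/\alpha_1-x^2\cot\alpha_1-t\big),\qquad d_2=y^2\big(1/\alpha_2-x^2\cot\alpha_2+t\big).$$

*Short borders: $\alpha_1+\alpha_2\le0.69$.* The right side of (3) is negative by (2), so Lemma 1(ii) suffices.

*Long borders: $\alpha_1+\alpha_2\ge 3/2$.* The sum $d_1+d_2$ is affine in $x^2\in[0,1]$. Evaluating it at both ends and using the convexity of $G$, we get

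$$d_1+d_2\ge y^2\min\{2/\pi,\ 2G(3/4)\}\ge0.519\,y^2.$$

Since $w_1\ge w_2$ and $d_1\ge 0$, the AM–GM inequality gives

$$w_1d_1+w_2d_2+\pi b/3\ \ge\ 0.519\,w_2y^2+\pi b/3\ \ge\ 0.674\,s_2y.$$

By (2), it remains to show that $f(s)=\lambda+\sqrt s\,L(s)-0.674s$ is nonpositive on $[1/2,1]$. On this interval,

$$4s^{3/2}f''(s)=1-\lambda+3(1+1/h)s-15s^2/h<0.$$

Moreover, $f(0.64)<-0.006$ and $-0.011<f'(0.64)<0$. So $f$ lies below a tangent line that is negative on the whole interval.

*Intermediate borders: $0.69<\alpha_1+\alpha_2<3/2$.* Put

$$\alpha=\alpha_1,\qquad \rho=\alpha_2/\alpha_1\in[1/\sqrt2,1],\qquad \sigma=(1-\rho^2)^2.$$

Then $0.285<\alpha_2\le\alpha<0.88$ and $m_2=\rho^2m_1$. Let $g(\theta)=\theta^2G(\theta)$. Applying Lemma 1(iii) and minimizing the resulting quadratic in $t$, we obtain

$$w_1d_1+w_2d_2\ge m_1g(\alpha_1)+m_2g(\alpha_2)-Q,\qquad Q=\frac{(m_1\alpha_1^2-m_2\alpha_2^2)^2}{3\sum_i m_i\alpha_i^2\cot\alpha_i}.$$

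Because $\alpha_2\cot\alpha_2\ge\alpha\cot\alpha$, $(1+\rho^2)^2\le(1+\rho)(1+\rho^3)$, and $m_1\le1/h$,

$$Q\le\frac{\sigma(\alpha_1+\alpha_2)\,\alpha\tan\alpha}{3h}. \tag{4}$$

It suffices to prove $S_1+S_2\ge Q$, where $S_i=m_ig(\alpha_i)-L_i\alpha_i+\pi b/6$.

The tangent to $g$ at $\pi/6$ is $\lambda\theta-\pi b/6$, and $g(\theta)-\theta^3/3$ is convex. Hence

$$g(\theta)\ge\lambda\theta-\pi b/6+\tfrac13(\theta-\pi/6)^2(\theta+\pi/3).$$

Write $X_i=m_i-1$ and $Y_i=\alpha_i-\pi/6$. Since $1-s_i=1-h-hX_i$, this yields

$$S_i\ge\tfrac13m_i(\alpha_i+\pi/3)Y_i^2+bX_iY_i+h\alpha_iX_i^2.$$

As $b^2/4<0.009$, completing the square shows that, for any $0<\kappa<h$,

$$S_i\ge\kappa\alpha_iX_i^2+C_iY_i^2,\qquad C_i=\frac{m_i(\alpha_i+\pi/3)}{3}-\frac{0.009}{(h-\kappa)\alpha_i}.$$

Next, $1-\rho^2=\rho^2X_1-X_2$ and $\rho^4+1/\rho\le2$. The Cauchy–Schwarz inequality therefore gives $\alpha_1X_1^2+\alpha_2X_2^2\ge\sigma\alpha/2$, and so

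$$S_1+S_2\ge\kappa\sigma\alpha/2+C_1Y_1^2+C_2Y_2^2. \tag{5}$$

If $\alpha\le0.65$, take $\kappa=3/4$. Both $C_i$ are positive because $m_i>0.55$ and $\alpha_i>0.285$. By (4) and (5), $S_1+S_2\ge0.375\,\sigma\alpha$ and $Q\le0.364\,\sigma\alpha$.

If $\alpha>0.65$, take $\kappa=4/5$. Now $\alpha_2>0.459$, so $C_2>0$. Since $s_2\ge1/2$, we have $4\sigma\le(2-1/s_1)^2\le2s_1-1$. Thus

$$C_1\ge0.623s_1-0.13\ge0.493(2s_1-1)\ge1.97\sigma.$$

By convexity, $\tan\alpha\le1.955\alpha-0.51$ on $[0.65,0.88]$. So (4) gives $Q\le\sigma(1.078\alpha^2-0.281\alpha)$, and

$$S_1+S_2-Q\ \ge\ \sigma\,(0.892\alpha^2-1.382\alpha+0.54)\ \ge\ 0,$$

because this quadratic has negative discriminant. $\square$

### 3.3. A Collection of Districts

**Proposition 1.** *Let $F_1,\dots,F_n$ be bounded contiguous regions with disjoint interiors, areas $\pi a_i$, and perimeters $2\pi r_i$. Choose $s_i\in[1/2,1]$ with $r_i\sqrt{s_i}\le1$, and set*

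$$W=\sum_{i=1}^n\Big[h-s_i+w_i(1-a_i)-(m_i-L_i)(1-r_i\sqrt{s_i})\Big].$$

*Then $W+\lambda P(\bigcup_iF_i)/(2\pi)\ge0$.*

*Proof.* Call each component of the complement of $\bigcup_iF_i$ a *gap*. If a bounded gap shares positive boundary length with at most two regions, add it to the one with which it shares more. That region stays contiguous, gains area, and does not gain perimeter. Neither $W$ nor $P(\bigcup_iF_i)$ increases. So we may assume that each bounded gap borders at least three regions.

The boundaries form a plane graph. Its vertices are the points of degree at least three, together with one point on each component that is a simple closed curve. Each edge is either *shared* by two regions or *free*, meaning that it borders a gap. If there are $v$ bounded gaps, there are $n+v+1$ faces, and Euler's formula gives at most $3(n+v)$ edges.

Let $N_U$ be the number of edges of a gap $U$. Put $\nu_U=N_U-3\ge0$ if $U$ is bounded, and $\nu_U=N_U$ otherwise. Then there are at most $3n-\sum_U\nu_U$ shared edges.

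Direct the edges of $F_i$ so that $F_i$ is on the left, and let $d_{ie}$ and $\alpha_{ie}$ be their deficits and angles for $R=s_i^{-1/2}$. These edges split into closed paths whose signed areas sum to $\pi a_i$. By Lemma 1(i),

$$\sum_e w_id_{ie}\le\pi\big(m_ir_i\sqrt{s_i}-w_ia_i\big),\qquad\text{while}\qquad\sum_e\alpha_{ie}=\pi r_i\sqrt{s_i}.$$

Sum over $i$, apply Lemma 2 to each shared edge, and use the identity in (2). The result is

$$W+\sum_U\chi(U)\ge0,\qquad \chi(U):=\frac1\pi\sum_{e\subset\partial U}\big(L_i\alpha_{ie}-w_id_{ie}\big)-\frac{b\nu_U}{3}, \tag{6}$$

where $i$ denotes the region bordering the free edge $e$. Finally, (2) and Lemma 1(ii) give

$$\chi(U)\le\frac{\lambda P(U)}{2\pi}-\frac{b\nu_U}{3}. \tag{7}$$

The perimeters of the gaps sum to $P(\bigcup_iF_i)$, which completes the proof. $\square$

## 4. Extension to Plans with Long Districts

Proposition 1 lets us treat a poor district as a gap, at a cost linear in its perimeter. For Theorem 1, the cost must be only the square root of the perimeter. A long district is thin on average, so we let its neighbors grow over most of it.

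Define

$$\psi(R)=4h^{5/4}\sqrt R-4h\qquad(R\ge1),$$

where $4h^{5/4}=3.54004\ldots$ and $4h=3.62759\ldots$. The AM–GM inequality $4\sqrt z+z^{-2}\ge5$, with $z=R\sqrt h$, gives

$$\psi(R)\ge h-R^{-2}. \tag{8}$$

Call a district *round* if $R_i\le1.3$.

**Proposition 2.** *Given a plan, let $I$ index its round districts and let $J$ index any set of other districts. Choose $\varepsilon_j\in(0,0.01]$ for $j\in J$. For $i\in I$, let $\varepsilon_i$ be the largest $\varepsilon_j$ with $j\in J$ and $\operatorname{dist}(D_i,D_j)\le0.01$, or zero if there is none. Then*

$$\sum_{i\in I}\psi(R_i)+\lambda\sum_{j\notin I\cup J}R_j+1.84\sum_{i\in I}\varepsilon_i+\frac\lambda2\sum_{j\in J}\frac1{\varepsilon_j}\ \ge\ -\lambda\sqrt{k/\mathrm{PP}(\Omega)}.$$

We may assume that $I$ is nonempty. The proof has three phases.

### 4.1. Phase 1: Grow

For $\tau\in(0,1)$, put $\delta_i=\tau\varepsilon_i$ and $K_i=D_i^{\delta_i}$ for $i\in I$. Let $\Lambda=\bigcup_{j\in J}D_j$. Let $Z_0$ be the union of the closed exterior of the state and the districts outside $I\cup J$. Put

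$$Z_\tau=Z_0\cup\Big(\Lambda\setminus\bigcup_{i\in I}K_i\Big).$$

The regions $Z_\tau$ and $K_i$ together cover the plane.

Let $u(x)=\min\operatorname{dist}(x,D_i)/\varepsilon_i$, where the minimum is over $i\in I$ with $\varepsilon_i>0$ and an empty minimum is $+\infty$. Any round district that touches $\Lambda$ has $\varepsilon_i>0$. Hence every point of $\partial Z_\tau$ outside $Z_0$ lies in $\Lambda\cap\{u=\tau\}$.

Suppose that $x\in D_j$ with $j\in J$ and $u(x)<1$. Any minimizing district $D_i$ is then within $0.01$ of $D_j$, so $\varepsilon_i\ge\varepsilon_j$. Thus $|\nabla u|\le1/\varepsilon_j$ at almost every such point. The coarea formula gives

$$\int_0^1P(Z_\tau)\,d\tau\le P(\Omega)+2\pi\sum_{j\notin I\cup J}R_j+\sum_{j\in J}\frac{\pi}{\varepsilon_j}. \tag{9}$$

For the next two phases, fix any $\tau$ for which (1) holds for all $K_i$. Almost every $\tau$ qualifies.

### 4.2. Phase 2: Separate

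Any two regions satisfy $P(X\setminus Y)+P(Y\setminus X)\le P(X)+P(Y)$, as one checks arc by arc. So one of them can give up their overlap without gaining perimeter. Do this once for each pair among $Z_\tau$ and the $K_i$.

We obtain regions $Z'\subseteq Z_\tau$ and $E_i\subseteq K_i$ that have disjoint interiors and still cover the plane. Write $A(E_i)=\pi e_i$. By (1),

$$P(E_i)\le2\pi(R_i+\delta_i),\qquad e_i\le1+2.61\delta_i,\qquad P\Big(\bigcup_iE_i\Big)\le P(Z_\tau). \tag{10}$$

The $E_i$ cover the round districts, so

$$\sum_{i\in I}(1-e_i)\le0. \tag{11}$$

We also claim that $e_i>0.94$. A hole in a round district would contain another district, forcing a perimeter of at least $4\pi$. So $D_i$ has no holes and $\partial D_i$ is connected. Its $0.01$-neighborhood therefore has area at most $0.02P(D_i)+0.0001\pi<0.06\pi$. The rest of $D_i$ was covered only by $K_i$, so it belongs to $E_i$. This proves the claim.

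### 4.3. Phase 3: Trim

The region $E_i$ need not be contiguous. Let $F_i$ be the closure of a largest component of its interior, and discard the other components.

Consider a discarded component with area $\pi a$ and perimeter $2\pi r$. Then $a\le e_i/2$, and the isoperimetric inequality gives $\sqrt a+\sqrt{e_i-a}\le1.31$. The left side increases with $a$ on $[0,e_i/2]$, and $0.48+\sqrt{0.94-0.48^2}>1.31$. Therefore $\sqrt a<0.48$. Since $\sqrt a\le r$,

$$a/h+\lambda r\le(0.48/h+\lambda)\,r\le(1/h-\lambda)\,r. \tag{12}$$

Extend $\psi$ continuously to $[0,1]$ as a linear function with slope $1/h-\lambda$. Its slope is then at least $1/h-\lambda$ throughout $[0,1.31]$.

Let $F_i$ have area $\pi a_i$ and perimeter $2\pi r_i$, and apply Proposition 1 with $s_i=\min\{1,r_i^{-2}\}$. When $s_i=1$, we have $m_i-L_i=1/h-\lambda$. So (8) gives

$$\sum_{i\in I}\big[\psi(r_i)+w_i(1-a_i)\big]+\frac{\lambda}{2\pi}P\Big(\bigcup_iF_i\Big)\ge0.$$

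Now restore the discarded components one at a time, keeping the weights $w_i\le 1/h$ fixed. Each restoration raises a $\psi$-term by at least $(1/h-\lambda)r$ and lowers the other terms by at most $a/h+\lambda r$. By (12), the inequality survives. Using (10), we arrive at

$$\sum_{i\in I}\big[\psi(R_i+\delta_i)+w_i(1-e_i)\big]+\frac{\lambda}{2\pi}P(Z_\tau)\ge0.$$

Here $\psi(R_i+\delta_i)\le\psi(R_i)+1.771\delta_i$. Also, $0\le1/h-w_i\le(1-1.31^{-4})/h<0.729$, so (10) and (11) give

$$\sum_{i\in I}w_i(1-e_i)\le\sum_{i\in I}(1/h-w_i)(e_i-1)\le1.903\sum_{i\in I}\delta_i.$$

Consequently, for almost every $\tau$,

$$\sum_{i\in I}\psi(R_i)+3.68\,\tau\sum_{i\in I}\varepsilon_i+\frac{\lambda}{2\pi}P(Z_\tau)\ge0.$$

Integrating over $\tau$ and applying (9) proves Proposition 2. $\square$

## 5. Application to the Averages

### 5.1. Two Plans for a Rectangle

In this subsection, scale the rectangle to have area $k$, with $k$ large.

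**The honeycomb plan.** Arrange regular hexagons of unit area in horizontal rows, each hexagon having two vertical sides. Apply an area-preserving stretch by a factor $1+O(k^{-1/2})$ so that the rectangle's height is a multiple of the row spacing. In the top and bottom rows, replace the outer zigzag by its midline. This turns those hexagons into pentagons of the same area.

Keep the same number of cells in every row, with alternate rows offset by half a cell. A strip remains on each side. Slide the array by $O(k^{-1/2})$ so that both strips have integer area, and cut them horizontally into unit-area districts.

The hexagons have width $1.0745\ldots+o(1)$, so we can arrange that the width of each strip stays between $0.5$ and $1.65$. A strip district then has height at most $2$, and its zigzag side has length at most $4+o(1)$. Its perimeter is below $9.4$, so its score exceeds $1/8$. Thus all districts score at least $1/8$, and all but $O(\sqrt k)$ score $h+o(1)$. It follows that $\mathcal M_p\to h$ for every real $p$. In particular, Theorem 2(a) is asymptotically sharp.

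**The sacrificial plan.** Fix an integer $N\ge20$. Repeat the construction with cells of area $1+1/N$, taking the number of cells per row to be a multiple of $N$. The $O(\sqrt k)$ strip districts now have perimeters bounded in terms of $N$.

Divide each row into blocks of $N$ consecutive cells, and place a convex unit-area district in the interior of each cell. The rest of a block is contiguous, has area one, and has perimeter $O(N)$. It becomes a sacrificed district.

In a pentagon, use a smaller homothetic copy. In a hexagon, round the corners until the area is just above one, and then shrink slightly. Rounding a regular hexagon with radius $r$ removes area $(\sqrt{12}-\pi)r^2$ and perimeter $2(\sqrt{12}-\pi)r$. The radius needed to remove area $1/N$ is less than the inradius because $N\ge20$. As $k\to\infty$ and the shrinking vanishes, the Schwartzberg scores of these districts tend to

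$$\varrho_N=\sqrt{\frac{1+1/N}{h}}-\sqrt{\frac{1/h-1}{N}}. \tag{13}$$

Their share of all districts tends to $N/(N+1)$.

### 5.2. The Threshold

*Proof of Theorem 1.* (a) Apply Proposition 2 with $J=\{j:R_j>100\}$ and $\varepsilon_j=0.1/\sqrt{R_j}$.

A round district has diameter at most $1.3\pi<4.09$. So the round districts within $0.01$ of $D_j$ lie in $D_j^{4.1}$. Since $D_j$ is contiguous, (1) bounds their number by $8.2R_j+16.81\le8.37R_j$ for $j\in J$. Therefore

$$1.84\sum_{i\in I}\varepsilon_i+\frac\lambda2\sum_{j\in J}\frac1{\varepsilon_j}\le(1.84\cdot0.837+5\lambda)\sum_{j\in J}\sqrt{R_j}\le3\sum_{j\in J}\sqrt{R_j}\le\sum_{j\in J}\psi(R_j).$$

The concave function $\psi(R)-\lambda R$ is positive at $R=1.3$ and $R=100$. So $\lambda R_j\le\psi(R_j)$ for $j\notin I\cup J$, and

$$\sum_{j=1}^k\psi(R_j)\ge-\lambda\sqrt{k/\mathrm{PP}(\Omega)}.$$

Divide by $4h^{5/4}k$, and note that $\lambda/(4h^{5/4})<0.08$.

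(b) Recall that $\mathcal M_p$ is nondecreasing in $p$. For $p\le-1/4$, part (a) gives $\limsup\mathrm{OPT}_p(k)\le h$, and the honeycomb plan attains this limit.

For the converse, it suffices to treat $-1/4<p<0$. Put $q=-2p\in(0,1/2)$. By (13), the sacrificial plan satisfies

$$\limsup_{k\to\infty}\frac1k\sum_jR_j^q\ \le\ \varrho_N^q+O(N^{q-1})\ =\ h^{-q/2}-c_qN^{-1/2}+O(N^{q-1})$$

for some $c_q>0$. Since $q<1/2$, the right side is less than $h^{-q/2}$ for a large fixed $N$. Hence $\liminf\mathrm{OPT}_p(k)>h$. $\square$

For the inverse and Schwartzberg objectives, we can also describe the scores in near-optimal plans.

**Corollary 1.** *Let $p<-1/4$. If plans for a fixed state satisfy $\mathcal M_p\to h$ as $k\to\infty$, then for each $\varepsilon>0$ only $o(k)$ districts have $|\mathrm{PP}(D_j)-h|>\varepsilon$.*

*Proof.* Put $x_j=\mathrm{PP}(D_j)^{-1/4}$, $x_0=h^{-1/4}$, and $r=-4p>1$. By Theorem 1(a), the average of $x_j^r-x_0^r-rx_0^{r-1}(x_j-x_0)$ is at most $o(1)$. This expression is nonnegative, and it is bounded away from zero outside any neighborhood of $x_0$. $\square$

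**Remark.** If contiguity is dropped, the threshold moves to $p=-1/2$. We may then skip the shrinking step, so that a sacrificed district consists only of corner scraps and has perimeter $O(\sqrt N)$. The error term above becomes $O(N^{q/2-1})$, and the honeycomb is beaten for every $0<q<1$. For $q\ge1$, Hales's theorem shows that it cannot be beaten asymptotically.

### 5.3. The Straight Average

*Proof of Theorem 2.* Write $s_j=\mathrm{PP}(D_j)$.

(a) We may assume that some district scores at least $1/2$. Run the proof of Proposition 1 on all such districts, using their own scores as the $s_i$. After the gap-filling step we have $a_i\ge1$, so $W\le\sum_i(h-s_i)$. Every other district has $h-s_j>0$, and it either was absorbed or lies in a remaining gap. By (6), it suffices to prove that

$$\chi(U)\le\sum_{D_j\text{ in }U}(h-s_j) \tag{14}$$

for each gap, with an extra $\lambda P(\Omega)/(2\pi)$ allowed on the right for the unbounded gap.

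The function $h-s-\lambda/\sqrt s$ is concave. Checking endpoints shows that it is positive on $[1/7,1/2]$ and greater than $-0.02$ on $[1/8,1/7]$. Also, $P(U)$ is at most the sum of the perimeters of the districts in $U$, plus $P(\Omega)$ if $U$ is unbounded.

Let $z$ be the number of districts in $U$ that score below $1/7$. If $z\le3\nu_U$, then $0.02z\le b\nu_U/3$, and (14) follows from (7).

Suppose that $z>3\nu_U$. The right side of (14) is at least $0.764z$, while $\chi(U)\le0.2853N_U\le0.2853(\nu_U+3)$. This proves (14) unless $\nu_U=0$ and $z=1$, in which case $U$ is bounded and has three edges.

In this last case, assume for a contradiction that $\chi(U)>0.764$. Then $\sum_e\alpha_{ie}>2.67\pi$, so each $\alpha_{ie}$ exceeds $\pi/2$. The rest of $\partial F_i$ joins the endpoints of $e$, so the chord of $e$ has length at most $2\sqrt2(\pi-\alpha_{ie})$. The three chords therefore have total length less than $3$ and enclose a signed area $\Delta$ with $|\Delta|<\pi$.

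Since $U$ lies to the right of its directed edges, $A(U)=\Delta-\sum_eT_e$ for the appropriate sign of $\Delta$. As $A(U)\ge\pi$, some edge has $T_e<0$. On that edge the cotangent term is also nonnegative, so $w_id_{ie}\ge m_i\alpha_{ie}\ge L_i\alpha_{ie}$. Hence $\chi(U)\le2\cdot0.2853$, a contradiction. This proves (14), and (a) follows because $\lambda<0.283$.

(b) Let $\phi(s)=1.301(1-s)-0.0875$. Then

$$\psi(s^{-1/2})\le\phi(s)\ \text{ on }[1.3^{-2},1],\qquad \lambda s^{-1/2}\le\phi(s)\ \text{ on }[1/16,\,1.3^{-2}].$$

Both left sides are convex in $s$, so these inequalities need only be checked at the endpoints. Also, $\phi(s)>0$ for $s<1/16$.

Apply Proposition 2 with $J=\{j:s_j<1/16\}$ and all $\varepsilon_j$ equal to a fixed $\varepsilon\in(0,0.01]$. Since $|J|=o(k)$, we get

$$\phi(\mathcal M_1)=\frac1k\sum_j\phi(s_j)\ge-1.84\varepsilon-o(1).$$

Letting $\varepsilon\to0$ gives $\limsup\mathcal M_1\le1-0.0875/1.301<0.933$.

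(c) Take the sacrificial plan with $N=40$. By (13), its rounded hexagons alone contribute $\frac{40}{41}\varrho_{40}^{-2}=0.95174\ldots$ to the limiting average. $\square$

## 6. Conclusion and Future Work

For many contiguous districts of equal area in a rectangle, the $L^p$ average of Polsby-Popper scores can be raised above the hexagonal value exactly when $p>-1/4$. This gives a geometric reason to prefer the inverse objective, which Belotti et al. (2025) also found fastest to solve. Near-optimal plans for that objective give almost every district nearly the hexagonal score. Near-optimal plans for the straight average give a positive fraction of districts a score below $1/16$.

Several questions remain open. We have not determined the limiting optimum of the straight average, only that it exceeds $0.9517$. We have also not determined the smallest floor that makes the honeycomb optimal. A floor of $1/8$ suffices, while for $1/16$ our bounds place the asymptotic optimum between $h$ and $0.933$. Finally, our model assumes uniform population, exact balance, and freely drawn lines. It would be useful to learn how many districts are needed before sacrifices appear in optimal plans built from actual precincts.
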